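# Near-optimal recovery of entire samples with expand-and-sparsify representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expand-and-sparsify representation encodes a unit vector in $\mathbb R^d$ by the $k$ most excited of $m$ randomly wired neurons. Sinha and Tosh (2026) showed that the number of times each neuron fires on a sample of size $n$ suffices to estimate a density and its modes. We show that these $m$ counts determine the sample itself. When $k/m$ is constant and the data have intrinsic dimension greater than two, $\tilde O(nd)$ counts fix 99% of the points to within $1/n$, and $\tilde O(nd^{3/2})$ counts fix all of them. Both bounds are optimal up to logarithmic factors, the second in high dimension. As a consequence, nearly linearly many counts are asymptotically sufficient in the sense of Le Cam. They also yield minimax density estimation on unknown manifolds, and mode estimation with no logarithmic loss.

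## 1 Introduction

In the olfactory circuit of the fly, an odor is encoded by the small set of Kenyon cells that respond to it most strongly, and experience is recorded in the synapses leaving those cells. Expand-and-sparsify representations model the encoding step (Dasgupta and Tosh, 2020). The simplest model of the recording step gives each neuron a counter, which is incremented whenever the neuron fires.

Sinha and Tosh (2026) ask which statistical tasks such a circuit can solve. With $m=\Theta(n)$ counters, they estimate a smooth density on the sphere at the minimax rate, and its modes at the minimax rate up to a logarithmic factor. They leave open whether that factor is needed, and whether an expand-and-sparsify scheme can adapt to intrinsic dimension.

In this work, we study the question behind these: how much of the sample survives in the counts? A counter merges about $nk/m$ inputs, so one might expect the counts to behave like a blurred histogram. In fact almost nothing is lost. The counts pin down the individual inputs, at a precision far below the distance between neighboring inputs.

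Our main contributions are as follows. For simplicity, we state them here for constant $k/m$.

- **Recovery.** With $m=O(nd\log m)$, any sample having the observed counts matches 99% of the true points to within $1/n$. With $m=O(nd^{3/2}\log m)$, it matches every point to within $O(d\log m/m)$. No constant depends on $d$.
- **Lower bounds.** No decoder achieves the first guarantee with $m\le nd/16$. In high dimension, the second fails when $m$ is below $nd^{3/2}$ by a polylogarithmic factor. Thus determining every point costs about $\sqrt d$ times more neurons than the sample has parameters.
- **Estimation.** For log-Lipschitz densities, every statistical procedure can be simulated from the counts with vanishing error. The counts also give the rate $(\log n/n)^{\beta/(2\beta+p)}$ for densities on unknown $p$-dimensional manifolds, and the rate $n^{-1/(d+3)}$ for the mode.

Section 2 reviews related work and Section 3 fixes notation. Section 4 describes the counts geometrically. Section 5 gives the recovery theorems and lower bounds, Section 6 draws statistical consequences, and Section 7 discusses limitations.

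## 2 Related work

**Expand-and-sparsify representations.** Dasgupta and Tosh (2020) study function approximation by linear readouts, and Dasgupta et al. (2022) use the counters to estimate the frequency of a queried item. The closest work is that of Sinha and Tosh (2026), whose representation and counters we use unchanged. These analyses resolve inputs at the scale of a neuron's response region. Ours resolves many inputs inside one region.

**Decoding sums of codes.** In hyperdimensional computing, a sum of $n$ independent random codewords from an alphabet of size $M$ can be decoded in dimension $O(n\log M)$ (Thomas et al., 2021; Clarkson et al., 2023). This relies on near orthogonality, which fails for codes that preserve similarity.

Amir et al. (2023) show that $2nd+1$ analytic neurons, summed with infinite precision, are injective on multisets. They also show that piecewise linear neurons never are. Our neurons are binary, and our guarantees are quantitative.

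Sketches with smooth random features recover $n$ point masses from $\tilde O(n^2d)$ features (Gribonval et al., 2021), or from a number nearly linear in $n$ (Poon et al., 2023). These results need the points to be separated at the scale of the kernel.

**One-bit sensing and tomography.** For $n=1$, our problem is a form of one-bit compressed sensing, and our precision matches the rate of Jacques et al. (2013) up to logarithms. Discrete tomography recovers point sets from complete projections (Matoušek et al., 2008), whereas we see one integer per direction. We pass from all directions to $m$ random ones by the $\varepsilon$-net principle of Haussler and Welzl (1987).

**Density and mode estimation.** The estimators and rates in Section 6 are classical when the raw sample is available (Khas'minskii, 1979; Tsybakov, 1990; see Berenfeld and Hoffmann, 2021, for manifolds). Approximate sufficiency is due to Le Cam (1964). What is new is that the counts suffice.

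## 3 Notations

We write $\angle(x,y)$ for geodesic distance on $\mathcal S^{d-1}$, $B(x,t)$ for the closed cap of radius $t$, and $\nu$ for the uniform distribution. We use the standard bound $\nu(B(x,t))\le\frac12\sin^{d-1}t$ for $t\le\pi/2$.

A *sample* is a list $X=(x_1,\dots,x_n)$ of points of $\mathcal S^{d-1}$. The distance between samples is
$$W_\infty(X,Y)=\min_{\pi}\max_i\angle(x_i,y_{\pi(i)}),$$
where $\pi$ ranges over permutations.

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise, and $\tilde O$ hides logarithmic factors. We set $L=d\log m$ and assume throughout that
$$d\ge4,\qquad 2\le n\le m,\qquad CL\le k\le m/4 .$$
The main text contains proof sketches. Complete proofs are in the supplementary material.

## 4 Expand-and-sparsify counts

Let $\Theta$ have rows $\theta_1,\dots,\theta_m$ drawn i.i.d. from $\nu$. The code $h(x)\in\{0,1\}^m$ marks the $k$ largest entries of $\Theta x$. We only consider inputs whose $k$th and $(k+1)$th largest entries differ, which holds almost surely for any fixed input. The *counts* of a sample are
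$$H(X)=\sum_{i=1}^n h(x_i).$$
The density estimator of Sinha and Tosh is a constant multiple of $\langle H(X),h(x)\rangle$. We call $Y$ *consistent* with $X$ if $H(Y)=H(X)$.

Let $\varphi(x)$ be the distance from $x$ to its $k$th nearest row, and put $B_x=B(x,\varphi(x))$. Then
$$H_j(X)=\sum_{i=1}^n\mathbf 1_{B_{x_i}}(\theta_j).$$
So we must recover $n$ caps from the sum of their indicators, observed at $m$ random points. The radii of the caps depend on those same points.

Define $q=k/m$, and define $\varphi_0$ by $\nu(B(x,\varphi_0))=q$. The relevant length scales are
$$r=\frac{\tan\varphi_0}{\sqrt d},\qquad w=\frac{r}{\sqrt d}.$$
Roughly, moving an input by $r$ replaces a constant fraction of its active neurons. We always have $2q\le r\le2$ (Lemma A.1). For fixed $d$, we have $r\asymp q^{1/(d-1)}$.

The difficulty of a sample is measured by one number.

**Definition 4.1.** Let $\kappa(t)=(r/t)e^{-t/r}$. The *crowding* of $X$ is
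$$\Lambda=\Lambda(X)=1+\max_i\sum_{l\ne i}\kappa(\angle(x_i,x_l)).$$

**Definition 4.2.** A distribution $\mu$ is *$(K,p)$-spread* if $\mu(B(x,t))\le Kt^p$ for all $x$ and $t$.

Any bounded density on a compact smooth $p$-dimensional submanifold is $(K,p)$-spread for some $K$. The uniform distribution is $(1,3)$-spread for every $d\ge4$.

**Lemma 4.3.** *Let $X$ be drawn i.i.d. from a $(K,p)$-spread distribution with $p>1$. With probability at least $1-\delta$,*
$$\Lambda\le 1+Cnr^p+Cr\,(n^2/\delta)^{1/p}\log(2n/\delta),$$
*where $C$ depends only on $K,p$. In particular, if $p>2$, then $\Lambda\le Cn$ with probability at least $1-n^{1-p/2}$.*

## 5 Sample recovery rates

### 5.1 Recovery of most points

Let $R_t(X,Y)$ be the number of points of $X$ with no point of $Y$ within distance $t$. Let $\|\cdot\|_0$ count nonzero coordinates.

**Theorem 5.1.** *With probability at least $1-m^{-2}$, the following holds for all samples $X,Y$ of size $n$ and all $0<t\le r/(6\Lambda(X))$:*
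$$R_t(X,Y)\le \frac{Cr}{kt}\Big(nd\log m+\|H(X)-H(Y)\|_0\Big).$$

Suppose that $q$ is constant and $\Lambda=O(n)$, and take $t$ of order $1/n$. Then $m=O(nd\log m)$ counts determine 99% of the points to within $1/n$. The guarantee is robust. If an adversary rewrites a fraction of the counters, decoding to the nearest count vector in Hamming distance loses only a proportional fraction of the points.

*Proof sketch.* Consider a point of $X$ missed by $Y$, and cross the boundary of its cap along a short random arc. With constant probability, the arc meets no other boundary from either sample. The difference of the two count functions then jumps by exactly one, so it is nonzero on one side. Each missed point therefore yields about $kt/r$ disagreeing neurons. Making this uniform over both samples costs $O(nd\log m)$ neurons. ∎

### 5.2 Recovery of every point

Our main result is the following.

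**Theorem 5.2.** *Fix a sample $X$, and suppose that*
$$k\ge C\,\Lambda(X)\,d^{3/2}\log m .$$
*With probability at least $1-1/m$ over $\Theta$, every sample $Y$ consistent with $X$ satisfies*
$$W_\infty(X,Y)\le C_1\,\frac{r\,d\log m}{k},$$
*where $C_1$ is an absolute constant.*

*Proof sketch.* The danger is that many slightly displaced points conspire to hide a few badly displaced ones. We discard every neuron that a slightly displaced point could flip. On the remaining neurons only the $R$ missed points matter, so the cost of uniformity falls to $O(Rd\log m)$. Each missed point supplies more than its share of disagreeing neurons. A leave-out argument shows that few of these were discarded, which forces $R=0$. ∎

Combining this with Lemma 4.3 gives a statement for random samples.

**Corollary 5.3.** *Let $X$ be drawn i.i.d. from a $(K,p)$-spread distribution with $p>2$, and let*
$$k\ge C_{K,p}\,n\,d^{3/2}\log m. \tag{1}$$
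*With probability at least $1-n^{1-p/2}-1/m$, every consistent $Y$ satisfies*
$$W_\infty(X,Y)\le 2C_1d\log m/k\le1/n.$$

**Remark 5.4.** Theorem 5.2 also covers much sparser codes. Fix $d$, a failure probability, and a bounded density on $\mathcal S^{d-1}$. By Lemma 4.3, for large $n$ the theorem applies with $m=Cn\log n$ and any $k$ between $n^{1/(d-2)}\log^4n$ and $m/4$. For $d\ge6$, this range includes the sparsity that Sinha and Tosh use for Lipschitz densities. With a logarithmic factor more neurons, the weights of their estimator therefore store the whole sample.

### 5.3 Lower bounds on sample recovery

The width $nd$ is necessary by counting.

**Theorem 5.5.** *Let $X$ be drawn i.i.d. from $\nu$, and let $m\le nd/16$. Consider any decoder that maps $(\Theta,H(X))$ to $n$ points. The probability that at least half of the $x_i$ lie within $1/n$ of an output point is at most $(4/n)^{n/2}$.*

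The extra factor $\sqrt d$ in Theorem 5.2 is also necessary.

**Theorem 5.6.** *Fix $q_0>0$, and let constants depend on $q_0$. Suppose that $q\ge q_0$, that $C\log m\le d\le\sqrt m$, and that*
$$m\le c\,n\,(d/\log m)^{3/2}.$$
*Let $X$ be drawn i.i.d. from $\nu$. With probability at least $1-C/m$, some sample $Y$ consistent with $X$ has*
$$W_\infty(X,Y)\ge\frac{c\,n}{m\sqrt{\log m}}.$$

Ignoring logarithms, the ambiguity thus drops from at least $n/m$ to at most $d/m$ as $m$ passes $nd^{3/2}$.

*Proof sketch.* Pushing an input toward one row changes that neuron's activation about $\sqrt d$ times more than the others. An input can therefore exchange a single active neuron for a single inactive one, choosing among about $d^{3/2}$ neurons near its threshold. We move $x_1$ and repair the counts by such exchanges at the other inputs. A suitable family of exchanges exists by the max-flow min-cut theorem. ∎

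### 5.4 Recovery with a linear readout

Finding a consistent sample is a finite but exponential search. With more neurons, a linear function of the counts suffices.

For a query $x$, list the neurons as $j_1,j_2,\dots$ in decreasing order of activation. For an integer $s$, put
$$T(x)=\frac1s\sum_{u=k-s+1}^{k}H_{j_u}(X)-\frac1s\sum_{u=k+1}^{k+s}H_{j_u}(X).$$
This compares the neurons that just win with those that just lose. Let $n_*\le n$ be the largest number of sample points in a cap of radius $4\varphi_0$.

**Theorem 5.7.** *With probability at least $1-m^{-2}$, the following holds for all $X$ and $s$ with $s\ge Cn_*^2L$ and $k\ge Cs\Lambda$, and for all queries without ties.*

1. *If $\min_i\angle(x,x_i)\le csw/k$, then $T(x)>1/2$.*
2. *If $\min_i\angle(x,x_i)\ge C_2sr/k$, then $T(x)<1/2$.*

*Here $C_2$ is an absolute constant. Consequently, a sample within $C_2sr/k$ of $X$ in $W_\infty$ can be computed in time $m^{O(d)}$.*

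For constant $q$ and $\Lambda=O(n)$, this gives precision $1/n$ with $m=\tilde O(n^3d)$.

## 6 Sufficiency, density estimation and mode estimation

Our first consequence covers all statistical tasks at once.

**Theorem 6.1.** *Let $\mu_0$ be $(K,p)$-spread with $p>2$. Let $\mathcal P$ consist of the distributions $f\,d\mu_0$ for which $\log f$ is $\lambda$-Lipschitz. Assume (1), with a constant that also depends on $\lambda$. There is a randomized map from $(\Theta,H(X))$ to a sample $Y$, depending only on $\mu_0$, such that for every $\mu\in\mathcal P$ and $X\sim\mu^{\otimes n}$,*
$$\mathrm{TV}\big(\mathrm{law}(Y),\mu^{\otimes n}\big)\le n^{1-p/2}+\frac1m+\frac{C\lambda\,nd\log m}{k}.$$

For fixed $d$ and $q$, the bound tends to zero whenever $m/(n\log n)\to\infty$. Any test, confidence set or estimator with bounded loss can then be run on $Y$ with the same asymptotic risk as on $X$.

The next two results need no reference measure. Let $Y$ be any sample with $W_\infty(X,Y)\le1/n$, such as one supplied by Corollary 5.3 or Theorem 5.7. Let $n_Y(x,t)$ be the number of its points in $B(x,t)$, and let $v_p$ be the volume of the unit ball of $\mathbb R^p$.

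**Corollary 6.2.** *Let $X$ be drawn i.i.d. from a $(K,p)$-spread distribution $\mu$ with $p>2$. Suppose that for every $t\le1$, its support $M$ has a $t$-net of size at most $Kt^{-p}$, and*
$$|\mu(B(x,t))-v_pt^pf(x)|\le Kt^{p+\beta}\qquad(x\in M).$$
*Put $\eta=(\log n/n)^{1/(2\beta+p)}$ and $\hat f(x)=n_Y(x,\eta)/(nv_p\eta^p)$. For large $n$, with probability at least $1-1/n$, every such $Y$ gives*
$$\sup_{x\in M}|\hat f(x)-f(x)|\le C_{K,p,\beta}\left(\frac{\log n}{n}\right)^{\frac{\beta}{2\beta+p}}.$$

The hypotheses hold for $\beta$-Hölder densities, $\beta\le2$, on compact smooth $p$-dimensional submanifolds without boundary. The rate is the minimax rate in dimension $p$. The estimator does not use $M$, and $p$ and $\beta$ enter its definition only after the counts have been recorded.

**Corollary 6.3.** *Fix $d$. Let $X$ be drawn i.i.d. from a density $f$ on $\mathcal S^{d-1}$ satisfying, for some $K_1,K_2>0$ and all $x$,*
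$$K_1\angle(x,x_0)^2\le f(x_0)-f(x)\le K_2\angle(x,x_0)^2 .$$
*Put $\eta=n^{-1/(d+3)}$, and let $\hat x_0$ maximize $n_Y(\cdot,\eta)$ over a fixed maximal $\eta$-separated subset of the sphere. Then $\angle(\hat x_0,x_0)=O_P(n^{-1/(d+3)})$.*

The hypothesis holds for any continuous density with a unique maximizer near which it is twice continuously differentiable with negative definite Hessian.

## 7 Conclusions and limitations

The firing counts of an expand-and-sparsify circuit form an almost lossless memory. Up to logarithms, $m$ counters hold $m/d$ inputs if a small fraction may be lost, and $m/d^{3/2}$ inputs if the counts must determine all of them. In particular, a sum of codes should not be treated as an anonymous summary of a dataset.

At nearly linear width, our results are information-theoretic. We do not give an efficient decoder there, and Theorem 5.7 is polynomial-time only for fixed $d$. Theorem 5.6 concerns uniqueness, so it does not prevent a decoder that favors likely samples from succeeding with fewer neurons. Our upper and lower bounds differ by logarithmic factors, and the theorems do not cover repeated inputs.

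Finally, Corollaries 6.2 and 6.3 use new readouts of the counts. They do not decide whether the particular mode estimator of Sinha and Tosh needs its logarithmic factor.

# Supplementary materials

## A Proofs from Section 4

### A.1 Auxiliary lemmas

Let $I=[\varphi_0-w/6,\ \varphi_0+w/6]$.

**Lemma A.1.** *We have $2q\le r\le2$ and $I\subset(0,2\varphi_0)$. For $\theta\sim\nu$, any interval $J\subset I$, any $\varphi\in I$ and any $x\ne y$:*

(i) $cq|J|/w\le\Pr(\angle(\theta,x)\in J)\le Cq|J|/w$.

(ii) $\Pr\big(\angle(\theta,y)\in J\mid\angle(\theta,x)=\varphi\big)\le C\,\dfrac{|J|}{w}\,\kappa(2\angle(x,y))$.

*Proof.* The density of $\langle\theta,x\rangle$ is at most $\sqrt{d/(2\pi)}$. Since $q\le1/4$, this gives $d\cos^2\varphi_0\ge1/3$. Hence $r\le2$ and $w\le3\cos\varphi_0$. Chebyshev's inequality gives $q\le1/(2d\cos^2\varphi_0)$, and the cap bound gives $q\le\frac12\sin^2\varphi_0$. Multiplying these yields $2q\le r$.

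For $\varphi\in I$, we obtain in turn
$$|\cos\varphi-\cos\varphi_0|\le\tfrac12\cos\varphi_0,\qquad|\sin\varphi-\sin\varphi_0|\le\frac{\sin\varphi_0}{4d}. \tag{2}$$
Thus $I\subset(0,\pi/2)$, and $I\subset(0,2\varphi_0)$ because $I$ is centered at $\varphi_0$.

(i) The density $g$ of $\angle(\theta,x)$ is proportional to $\sin^{d-2}\varphi$. By (2), $g\asymp g(\varphi_0)$ on $I$, so $q\ge cwg(\varphi_0)$. Concavity of $\log g$ gives
$$q\le g(\varphi_0)\tan\varphi_0/(d-2)\le2wg(\varphi_0).$$
Hence $g\asymp q/w$ on $I$.

(ii) Let $\alpha=\angle(x,y)$. The probability is zero if $\alpha=\pi$. Otherwise put $\rho=\tan(\alpha/2)$. Conditionally,
$$\langle\theta,y\rangle=\cos\varphi\cos\alpha+Z\sin\varphi\sin\alpha,$$
where $Z$ has density proportional to $(1-z^2)^{(d-4)/2}$ on $[-1,1]$. This density is at most $C\sqrt d\,e^{-dz^2/2}$. By (2), the event confines $Z$ to an interval of length at most $C|J|/\sin\alpha$, whose points have the form
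$$z=\frac{\cos\psi-\cos\varphi\cos\alpha}{\sin\varphi\sin\alpha},\qquad\psi\in I .$$

We claim that $e^{-dz^2/2}\le Ce^{-c\rho^2/r^2}$ at these points. There are three cases.

- If $\alpha\ge\pi/2$, then $z\ge\cos\psi/(\sin\varphi\sin\alpha)\ge c\rho/(r\sqrt d)$.
- If $3r\le\alpha<\pi/2$, then (2) gives $|\cos\psi-\cos\varphi|\le r^2\cos\varphi\le\frac12(1-\cos\alpha)\cos\varphi$. Hence $z\ge\frac12\rho\cot\varphi\ge c\rho/(r\sqrt d)$.
- Otherwise $\rho\le3r$, and the claim is trivial.

Now use $\sqrt d=r/w$ and $1/\sin\alpha=(1+\rho^2)/(2\rho)$. Since $r\le2$ and $\alpha\le2\rho$, the probability is at most
$$C\frac{|J|}{w}\,\frac r\rho\,(1+\rho^2)e^{-c\rho^2/r^2}\le C\frac{|J|}{w}\,\frac r\rho\, e^{-4\rho/r}\le C\frac{|J|}{w}\,\kappa(2\alpha).\qquad∎$$

Let $N(A)$ be the number of rows in a set $A$. A *band* is the difference of two concentric caps.

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). Suppose that a class cuts at most $\Pi$ subsets out of any $2m$ points. Then, with probability at least $1-\delta$, all its members satisfy
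$$|N(A)-m\nu(A)|\le2\sqrt{\max\{N(A),m\nu(A)\}\log(8\Pi/\delta)}.$$

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-m^{-2}$ on which*
$$|N(A)-m\nu(A)|\le C\big(\sqrt{m\nu(A)\,\ell L}+\ell L\big) \tag{3}$$
*for all sets of the following kinds, where $B_i,B_i'$ are caps and $S_i$ are bands:*

- *caps, bands, and intersections of a band with a cap, with $\ell=3$;*
- *sets $\{\sum_{i\le n}(\mathbf 1_{B_i}-\mathbf 1_{B'_i})\ne0\}$, with $\ell=2n$;*
- *sets $\{\sum_{i\le R}(\mathbf 1_{B_i}-\mathbf 1_{B'_i})\ne0\}\cap\bigcup_{i\le R}S_i$ for $1\le R\le n$, with $\ell=4R$.*

*On $\mathcal E$, we also have $|\varphi(x)-\varphi_0|\le w/24$ for all $x$.*

*Proof.* Caps have VC dimension at most $d+1$. A fixed Boolean function of $\ell$ caps therefore has $\Pi\le(2m+1)^{(d+1)\ell}$. Applying the inequality with $\delta=m^{-4}$ to each of the $n+4$ classes gives (3).

By Lemma A.1(i), caps of radii $\varphi_0-w/24$ and $\varphi_0+w/24$ have masses at most $(1-c)q$ and at least $(1+c)q$. The last claim follows from (3) and $k\ge CL$. ∎

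We often use (3) in the form
$$\tfrac12m\nu(A)-C\ell L\le N(A)\le2m\nu(A)+C\ell L.$$

**Lemma A.3.** *Distinct points of $X$ are at distance at least $r/(e\Lambda)$. If $x_i$ is a sample point nearest to $y$, then*
$$\sum_{l\ne i}\kappa(2\angle(y,x_l))\le\Lambda.$$

*Proof.* The first claim holds because $\kappa(t)\ge r/(et)$ for $t\le r$. The second holds because $\angle(x_i,x_l)\le2\angle(y,x_l)$ and $\kappa$ is decreasing. ∎

### A.2 Proof of Lemma 4.3

Let $t_0=(\delta/(Kn^2))^{1/p}$. With probability at least $1-\delta/2$, no two sample points are within $t_0$. For any $x$, integration by parts gives
$$\int\kappa(\angle(x,y))\,d\mu(y)\le Kp\int_0^\infty t^{p-1}\kappa(t)\,dt=Kp\,\Gamma(p-1)\,r^p .$$

Condition on $x_i$, and truncate each term of its sum at $r/t_0$. By Bernstein's inequality, with probability at least $1-\delta/(2n)$, the truncated sum is at most $Cnr^p+C(r/t_0)\log(2n/\delta)$. A union bound proves the first claim. For the second, take $\delta=n^{1-p/2}$ and use $r\le2$. ∎

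## B Proofs from Section 5

### B.1 Missed points produce disagreements

Fix $X$, $Y$ and $t\le r/(6\Lambda)$. By Lemma A.3, the points of $X$ are more than $2t$ apart.

Let $U$ index the points of $X$ with no point of $Y$ within distance $t$, and let $R=|U|$. Give each $x_l$ with $l\notin U$ a *partner* in $Y$ within distance $t$. The partners are distinct. Let $V$ index the remaining $R$ points of $Y$. Define
$$F=\sum_{i\le n}\mathbf 1_{B_{x_i}}-\sum_{l\le n}\mathbf 1_{B_{y_l}},\qquad F_U=\sum_{i\in U}\mathbf 1_{B_{x_i}}-\sum_{l\in V}\mathbf 1_{B_{y_l}},$$
$$S_i(a)=\{\theta:\ -aw<\angle(\theta,x_i)-\varphi(x_i)\le aw\}.$$

**Lemma B.1.** *There are absolute constants $c_1,c_2\in(0,1)$ such that the following holds on $\mathcal E$, with $a=c_1t/r$. For both $G=F$ and $G=F_U$,*
$$\nu\Big(\{G\ne0\}\cap\bigcup_{i\in U}S_i(a)\Big)\ge c_2Raq .$$

*Proof.* Assume $R\ge1$ and fix $i\in U$. Write $\theta\sim\nu$ as $x_i\cos\psi+\omega\sin\psi$. Here $\omega$ is a uniform unit vector orthogonal to $x_i$, independent of $\psi$. Let $\theta_\omega$ be the point with $\psi=\varphi(x_i)$.

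Call $\omega$ *clean* if $|\angle(\theta_\omega,z)-\varphi(z)|>2aw$ for each of the other $2n-1$ points $z$ of the two samples. By Lemma A.1(ii),
$$\Pr(\omega\text{ is not clean})\le Ca\sum_z\kappa(2\angle(x_i,z)).$$

The points of $X$ contribute at most $\Lambda$ to the sum. So do the partners, since the partner of $x_l$ is at distance at least $\angle(x_i,x_l)/2$ from $x_i$. For each $l\in V$, Lemma A.3 and the definition of $U$ give
$$\sum_{i\in U}\kappa(2\angle(x_i,y_l))\le\Lambda+r/t .$$
Since $|V|=|U|$, the average over $i\in U$ of the probability of not being clean is at most $Ca(3\Lambda+r/t)$. This is at most $1/2$ when $c_1$ is small.

For clean $\omega$, consider the arc $-aw<\psi-\varphi(x_i)\le aw$. By the triangle inequality, it avoids every $S_l(a)$ with $l\ne i$. Moreover, every indicator other than $\mathbf 1_{B_{x_i}}$ is constant on it. Thus $G$ is constant on each half of the arc, and its two values differ by one. So $G\ne0$ on at least one half.

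By Lemma A.1(i), each half corresponds to a range of $\psi$ of probability at least $caq$. Clean arcs belonging to different $i$ are disjoint. Integrating over $\omega$ and summing over $U$ proves the lemma. ∎

### B.2 Proof of Theorem 5.1

We have $F(\theta_j)=H_j(X)-H_j(Y)$. On $\mathcal E$, Lemmas A.2 and B.1 give
$$\|H(X)-H(Y)\|_0=N(\{F\ne0\})\ge\tfrac12c_1c_2Rkt/r-CnL .$$
Rearranging proves the theorem. ∎

### B.3 Proof of Theorem 5.2

Set
$$t=\frac{C_1rL}{k},\qquad a=\frac{c_1t}{r},\qquad b=\frac{3t}{w}=\frac{3C_1\sqrt d\,L}{k},\qquad s=\lceil c_3ak\rceil .$$
We first choose $c_3\le c_2/4$ small, then $C_1$ large, and finally the constant in the hypothesis large. Thus $ak$ and $s$ are large multiples of $L$, while $b\Lambda$ is as small as we wish. In particular, $a\le b\le1/24$ and $t\le r/(6\Lambda)$.

**Step 1: few rows lie near two boundaries.** We show that, with probability at least $1-1/m$, the event $\mathcal E$ holds and
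$$N\Big(S_i(a)\cap\bigcup_{l\ne i}S_l(b)\Big)<s\qquad\text{for every }i. \tag{4}$$

The bands depend on the rows, so we leave some rows out. For $J\subset[m]$ with $|J|=s$, let $\varphi^J(x)$ be the distance from $x$ to its $k$th nearest row outside $J$. On $\mathcal E$, the band around $x$ between radii $\varphi(x)$ and $\varphi(x)+aw$ contains at least $cak\ge s$ rows. Hence
$$\varphi(x)\le\varphi^J(x)\le\varphi(x)+aw. \tag{5}$$

If every $\varphi^J(x_l)$ is within $w/12$ of $\varphi_0$, define
$$A_{i,J}=\big\{|\angle(\theta,x_i)-\varphi^J(x_i)|\le2aw\big\}\cap\bigcup_{l\ne i}\big\{|\angle(\theta,x_l)-\varphi^J(x_l)|\le2bw\big\}.$$
Otherwise let $A_{i,J}=\emptyset$. This set depends only on the rows outside $J$. Lemma A.1 gives $\nu(A_{i,J})\le Caq\,b\Lambda$.

If $\mathcal E$ holds and (4) fails, then by (5) there are $i$ and $J$ such that $\theta_j\in A_{i,J}$ for all $j\in J$. Condition on the rows outside $J$ and take a union bound. The probability is at most
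$$n\binom ms(Caqb\Lambda)^s\le n\Big(\frac{eC\,b\Lambda}{c_3}\Big)^s\le ne^{-s}\le m^{-2}.$$

**Step 2: no point is missed.** Assume $\mathcal E$ and (4). Let $Y$ be consistent with $X$, and suppose that $R\ge1$. Put
$$A=\{F_U\ne0\}\cap\bigcup_{i\in U}S_i(a).$$
This set is built from only $4R$ caps. By Lemmas A.2 and B.1,
$$N(A)\ge\tfrac12c_2Rak-CRL\ge\tfrac14c_2Rak .$$
By (4), fewer than $c_3Rak$ of these rows lie in $\bigcup_{l\notin U}S_l(b)$. So some row $\theta_j\in A$ lies outside that union.

The function $\varphi$ is 1-Lipschitz, being an order statistic of distances. If $y$ is the partner of $x_l$, then $B_y$ and $B_{x_l}$ can therefore differ only where $|\angle(\theta,x_l)-\varphi(x_l)|\le2t$. That region is contained in $S_l(b)$.

Thus all partnered caps cancel at $\theta_j$, and
$$H_j(X)-H_j(Y)=F_U(\theta_j)\ne0 .$$
This contradicts consistency. Hence $R=0$, and the partners form a matching that witnesses $W_\infty(X,Y)\le t$. ∎

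### B.4 Proof of Theorem 5.5

Condition on $\Theta$ and on any randomness of the decoder. There are at most $(n+1)^m\le n^{nd/8}$ possible outputs.

The $1/n$-neighborhood of a fixed output has mass at most $n^{-(d-2)}$. It contains at least half of $X$ with probability at most $2^nn^{-n(d-2)/2}$. A union bound gives $2^nn^{n(1-3d/8)}\le(4/n)^{n/2}$. ∎

### B.5 Proof of Theorem 5.6

Codes are scale invariant, so we write $x_i=z_i/\|z_i\|$ with $z_i\sim\mathcal N(0,I_d)$. For an input $z$, let $\xi_j=\langle\theta_j,z\rangle$, and let $\tau$ be the $k$th largest of these values. Put
$$\gamma=\frac{c_4\,d^{3/2}}{m\sqrt{\log m}},$$
$$\mathrm{In}(z)=\{j:\gamma\le\xi_j-\tau\le3\gamma\},\qquad\mathrm{Out}(z)=\{j:\gamma\le\tau-\xi_j\le3\gamma\}.$$
We fix $c_4$ in Step 1, and choose the constants of the theorem afterwards. The hypotheses then give $d/m\le\gamma\le1$, and make $n\gamma/\log m$ as large as we wish.

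**Step 1: single exchanges.** Call $z$ *regular* for $\Theta$ if the following hold.

- (a) The $\xi_j$ are distinct, $|\tau|\le C$, and at least four of them lie in $[\tau-\gamma/2,\tau)$.
- (b) Every interval of length $\ell$ contains at most $C(\ell m+\log m)$ of the $\xi_j$.
- (c) For all $j\in\mathrm{In}(z)$ and $j'\in\mathrm{Out}(z)$, some input has code $h(z)-e_j+e_{j'}$, where $e_j$ is the $j$th coordinate vector.

We claim that regularity has probability at least $1-m^{-6}$ over $(\Theta,z)$.

Except with probability $e^{-cd}$, we have $d/2\le\|z\|^2\le2d$. Given such a $z$, the $\xi_j$ are i.i.d. and centered, with variance at most 2. Their density is bounded above, and bounded below on any fixed compact interval.

Chebyshev's and Chernoff's inequalities give $|\tau|\le C$. Chernoff bounds on grids of intervals of lengths $\gamma/4$ and $(\log m)/m$ give the rest of (a) and (b), since $\gamma m\ge d\ge C\log m$.

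For (c), let $D=\{l:|\xi_l-\tau|\le c_5d/m\}$. By (b), we can fix $c_5<1$ so that $|D|\le d/4$. The set $D$ is disjoint from $\mathrm{In}(z)\cup\mathrm{Out}(z)$.

Condition on $z$, on all the $\xi_l$, and on the rows in $D$. Let $v_l$ be the projection of $\theta_l$ onto the orthogonal complement of $z$ and those rows. This subspace has dimension at least $2d/3$.

The components of the remaining rows orthogonal to $z$ are independent and uniform on spheres of radius at most 1. For indices in $\mathrm{In}(z)\cup\mathrm{Out}(z)$, the radius is at least $0.99$. By concentration on the sphere, except with probability $m^{-7}$, all such indices $j$ satisfy
$$\|v_j\|^2\ge\tfrac12,\qquad|\langle v_j,v_l\rangle|\le C\sqrt{(\log m)/d}\le\tfrac1{10}\quad\text{for all }l\ne j .$$

Replace $z$ by $z+20\gamma(v_{j'}-v_j)$. Activation $j$ falls by at least $8\gamma$, and activation $j'$ rises by at least $8\gamma$. Activations in $D$ are unchanged. Every other activation moves by at most $Cc_4d/m$, which is less than $c_5d/m$ for small $c_4$.

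Hence the set of activations that are at least $\tau$ loses $j$, gains $j'$, and is otherwise unchanged. It still has $k$ elements, which proves (c).

By Markov's inequality and concentration on the sphere, with probability at least $1-2/m$ the matrix $\Theta$ satisfies
$$\Pr_z(z\text{ is not regular})\le m^{-5},\qquad\max_{j\ne l}|\langle\theta_j,\theta_l\rangle|\le\tfrac1{100}.$$
Fix such a $\Theta$ for Steps 2 and 3. For irregular $z$, redefine $\mathrm{In}(z)=\mathrm{Out}(z)=\emptyset$.

**Step 2: exchanges are evenly spread.** We show that, for $|J|\le4$ and $j\ne j'$,
$$\Pr_z(J\subset\mathrm{In}\cup\mathrm{Out})\le C\gamma^{|J|},\qquad\Pr_z(j\in\mathrm{In},\ j'\in\mathrm{Out})\ge c\gamma^2. \tag{6}$$

Let $\tau_J$ be the $k$th largest activation outside $J$. For regular $z$, (a) gives $\tau-\gamma/2\le\tau_J\le\tau$.

Condition on the component $z'$ of $z$ orthogonal to the rows in $J$. The vector $\xi_J=(\xi_j)_{j\in J}$ remains a centered Gaussian, with unit variances and covariances at most $1/100$ in absolute value. Each other activation is a $\frac1{10}$-Lipschitz function of $\xi_J$ in the maximum norm, and hence so is $\tau_J$.

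By the contraction principle,
$$\Psi(\xi_J)=\xi_J-\tau_J(\xi_J)\mathbf 1$$
is a bijection that distorts distances by factors between $0.9$ and $1.1$. The preimage of a cube of side $\ell$ thus contains a cube of side $\ell/2$, and lies in a cube of side $2\ell$.

The first event in (6) forces $\|\Psi\|_\infty\le4\gamma$. This proves the upper bound.

For the lower bound, take $J=\{j,j'\}$. With probability at least $1/2$, the input is regular and $\|\xi_J\|_\infty\le2$. Therefore $|\tau_J(0)|\le C$ with probability at least $1/2$ over $z'$.

For such $z'$, the preimage of $[\frac32\gamma,\frac52\gamma]\times[-\frac52\gamma,-\frac32\gamma]$ lies in a fixed bounded region. It thus has Gaussian probability at least $c\gamma^2$. Any regular input in this preimage has $j\in\mathrm{In}$ and $j'\in\mathrm{Out}$. Removing irregular inputs costs $m^{-5}$, which is negligible since $\gamma\ge1/m$.

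**Step 3: every cut is crossed often.** Say that $z$ *crosses* a set $U\subset[m]$ if $\mathrm{In}(z)$ meets $U$ and $\mathrm{Out}(z)$ meets its complement. We show that, with probability at least $1-1/m$, every $U$ is crossed by at least
$$\min\{|U|,\ m-|U|,\ c_6n\} \tag{7}$$
of the inputs $z_2,\dots,z_n$.

Let $u_0=\lfloor1/\gamma\rfloor\le m/2$. For a nonempty proper subset $U$, let $P$ consist of its first $\min\{|U|,u_0\}$ elements. Define $Q$ from the complement in the same way. One of $P,Q$ has size $u_0$. Let $u$ be the size of the other. At most $2m^{2u}$ pairs $(P,Q)$ arise with a given $u$, because the smaller set determines $U$ when $u<u_0$.

Let $Z=|\mathrm{In}\cap P|\,|\mathrm{Out}\cap Q|$. Since $\gamma|P|$ and $\gamma|Q|$ are at most 1, (6) gives
$$\mathbb EZ\ge c\gamma^2|P||Q|,\qquad\mathbb EZ^2\le C\gamma^2|P||Q| .$$
Hence $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c\gamma u$.

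By Chernoff's inequality, at least $cn\gamma u$ inputs have $Z>0$, except with probability $e^{-cn\gamma u}\le m^{-4u}$. We take a union bound over all pairs $(P,Q)$. Finally, $cn\gamma u\ge u$ always, and $cn\gamma u_0\ge c_6n$. This proves (7).

**Step 4: moving one point and repairing the counts.** Independently of $\Theta$, choose $y_1$ at distance $t_0=c_7n/(m\sqrt{\log m})$ from $x_1$. With probability at least $1-C/m$:

- the input $z_1$ is regular;
- every other $x_i$ is at distance at least $1/2$ from $x_1$;
- replacing $z_1$ by $\|z_1\|y_1$ changes every activation by at most $\Delta=Ct_0\sqrt{\log m}$.

The threshold also moves by at most $\Delta$. So only neurons within $2\Delta$ of it can change state. Let $A_+$ and $A_-$ be the sets of neurons switched on and off. By (b), for small $c_7$, their common size satisfies
$$s\le C(\Delta m+\log m)\le c_6n .$$

Build a network with one node per neuron, and with unit-capacity arcs from a source to $A_+$ and from $A_-$ to a sink. Represent each $i\ge2$ by an arc of capacity one. Its tail receives infinite-capacity arcs from $\mathrm{In}(z_i)$, and its head sends infinite-capacity arcs to $\mathrm{Out}(z_i)$.

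Consider a finite cut, and let $U$ be the set of neurons on its source side. The cut arcs at the source and sink have total capacity
$$|A_+\setminus U|+|A_-\cap U|\ge s-\min\{|U|,\ m-|U|,\ s\}.$$
Every input crossing $U$ contributes one more unit. By (7), the cut has capacity at least $s$. So there is an integral flow of value $s$.

Each input used by the flow carries one unit from some $j\in\mathrm{In}(z_i)$ to some $j'\in\mathrm{Out}(z_i)$. Replace it by the point $y_i$ given by (c), and set $y_i=x_i$ for the unused inputs. Conservation of flow at each neuron says exactly that $H(Y)=H(X)$.

Since $t_0\le1/4$, the point $y_1$ is at distance at least $t_0$ from every point of $X$. Hence $W_\infty(X,Y)\ge t_0$. ∎

### B.6 Proof of Theorem 5.7

Work on $\mathcal E$. Let $A^-$ and $A^+$ be the bands around $x$, adjacent to the boundary of $B_x$, that contain the two groups of $s$ rows. By Lemmas A.1 and A.2, each has width at most $Csw/k$. We have $T=\sum_lT_l$, where
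$$T_l=\frac{N(A^-\cap B_{x_l})-N(A^+\cap B_{x_l})}{s}.$$

All radii involved lie in $I\subset(0,2\varphi_0)$. Thus $T_l=0$ unless $\angle(x,x_l)\le4\varphi_0$. By (3),
$$\left|\frac{N(A^\pm\cap B_{x_l})}{s}-\nu(B_{x_l}\mid A^\pm)\right|\le C\sqrt{L/s}.$$

Use polar coordinates $(\psi,\omega)$ about $x$, as in Lemma B.1. The indicator of $B_{x_l}$ is constant along the arc through both bands, unless $|\angle(\theta_\omega,x_l)-\varphi(x_l)|\le Csw/k$. Lemma A.1(ii) therefore gives
$$|T_l|\le C\sqrt{L/s}+C(s/k)\,\kappa(2\angle(x,x_l)). \tag{8}$$

Let $x_i$ be a sample point nearest to $x$. By Lemma A.3,
$$\sum_{l\ne i}|T_l|\le Cn_*\sqrt{L/s}+Cs\Lambda/k\le\tfrac18 .$$

If $\angle(x,x_i)\ge C_2sr/k$, then (8) gives $|T_i|\le1/4$.

If $\angle(x,x_i)\le csw/k$, then $B_x$ and $B_{x_i}$ differ only within a band of width $5csw/k$. For small $c$, this band contains at most $s/4$ rows, so $T_i\ge3/4$. This proves both claims.

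To decode, evaluate $T$ on a fixed $(csw/k)$-net. The net has $m^{O(d)}$ points, and almost surely none has ties. Link the points with $T>1/2$ whenever they are within $2C_2sr/k$ of each other. By Lemma A.3, the sample points are more than $4C_2sr/k$ apart. So there is exactly one group per sample point, and we output one member of each group. ∎

## C Proofs from Section 6

### C.1 Proof of Theorem 6.1

Given $\Theta$ and the counts, draw $Y$ from $\mu_0^{\otimes n}$ conditioned on $H(Y)=H(X)$.

Every $\mu\in\mathcal P$ is $(Ke^{\pi\lambda},p)$-spread. Let $\varepsilon=2C_1L/k$. By Corollary 5.3, except with probability $n^{1-p/2}+1/m$, the set $\Phi$ of samples consistent with $X$ has $W_\infty$-diameter at most $2\varepsilon$.

The likelihood ratio $\prod_if(y_i)$ is invariant under permutations. It therefore varies over such a $\Phi$ by a factor of at most $e^{2n\lambda\varepsilon}$. Hence
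$$\mathrm{TV}\big(\mu^{\otimes n}(\cdot\mid\Phi),\ \mu_0^{\otimes n}(\cdot\mid\Phi)\big)\le1-e^{-2n\lambda\varepsilon}\le2n\lambda\varepsilon .$$
These are the conditional laws of $X$ and $Y$ given $(\Theta,H(X))$. Averaging proves the theorem. ∎

### C.2 Proof of Corollary 6.2

Take a $1/n$-net of $M$ of size at most $Kn^p$. Since $n\eta^p\ge\log n$, Bernstein's inequality and a union bound give the following with probability at least $1-1/n$. For every net point $x'$ and both radii $t=\eta\pm2/n$,
$$|n_X(x',t)-n\mu(B(x',t))|\le C\sqrt{n\eta^p\log n}.$$

For $x\in M$ and a net point $x'$ within $1/n$ of it,
$$n_X(x',\eta-2/n)\le n_Y(x,\eta)\le n_X(x',\eta+2/n).$$
Up to the deviation above, $n_Y(x,\eta)$ therefore lies between $n\mu(B(x,\eta-3/n))$ and $n\mu(B(x,\eta+3/n))$. The hypotheses imply $f\le K/v_p$, so
$$|\hat f(x)-f(x)|\le C\left(\eta^\beta+\frac1{n\eta}+\sqrt{\frac{\log n}{n\eta^p}}\right)\le C\eta^\beta .\qquad∎$$

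### C.3 Proof of Corollary 6.3

Constants here depend on $d$ and $f$. Let $z_0$ be a grid point within $\eta$ of $x_0$. If $\hat x_0=z$, then
$$D_z:=n_X(z,\eta+1/n)-n_X(z_0,\eta-1/n)\ge0 .$$

Let $\sigma$ be the area of a cap of radius $\eta$, so that $n\sigma\asymp\eta^{-4}$. Both caps above have area $\sigma(1+O(\eta^2))$, because $1/(n\eta)\le\eta^2$.

Suppose that $\angle(z,x_0)=u\eta$, where $u$ exceeds a large constant. Then $f\le f(x_0)-K_1(u-2)^2\eta^2$ on the first cap, and $f\ge f(x_0)-4K_2\eta^2$ on the second.

Thus $D_z$ is a sum of independent terms in $[-1,1]$, with total mean at most $-cu^2\eta^{-2}$ and total variance at most $C\eta^{-4}$. Since $u\eta\le\pi$, Bernstein's inequality gives $\Pr(D_z\ge0)\le e^{-cu^4}$.

At most $Cu^{d-1}$ grid points lie within $u\eta$ of $x_0$. Summing over dyadic shells gives
$$\Pr\big(\angle(\hat x_0,x_0)>u\eta\big)\le C\sum_{j\ge0}(2^ju)^{d-1}e^{-c(2^ju)^4}.$$
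The right side does not depend on $n$, and tends to zero as $u\to\infty$. ∎
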